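# Multi-stage testing for interactions in a high dimensional setting: the price of an adaptive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage procedures for detecting interactions among $p$ markers in $n$ individuals correct only for the pairs that are tested. We ask whether this remains valid when there are arbitrarily many stages and each test is chosen after seeing earlier results on the same data. The search may follow any strategy, but sees the markers only through a fixed list of statistics of finite precision. Suppose that the markers are independent, that their individual effects are small and that $\log p=n^{o(1)}$. We prove that after a marginal screen and $K$ two-marker tests, a Bonferroni correction for $K+K^2/n^{2-o(1)}$ tests controls the family wise error rate, asymptotically and in the strong sense. Adaptivity is therefore free up to $n^{2-o(1)}$ tests. An explicit search shows that the correction is sharp up to factors $n^{o(1)}$ when $p$ is large enough. Under regularity conditions the result covers sandwich Wald tests in linear, logistic and Poisson regression, with an extra factor under local linkage disequilibrium. It also covers a Cox residual score test under the full null hypothesis. For interactions of order $r\ge3$, under the full null hypothesis and for score statistics reported with vanishing noise, the corresponding sharp correction is $K+(K/n)^r$, again up to factors $n^{o(1)}$.

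## 1 Introduction

Suppose that an outcome $Y$ and genetic markers $x_1,\ldots,x_p$ are observed in $n$ independent individuals, where $p$ may be far larger than $n$. The goal is to find pairs of markers that interact. A scan of all pairs is expensive, both in computing time and in the multiple testing correction that it requires.

Kooperberg and LeBlanc (2008) proposed to screen the markers for marginal association, to test only pairs of selected markers, and to correct only for those pairs. Dai et al (2012) justified such procedures through the asymptotic independence of the two stages. Jonker et al (2024) stressed that a second stage statistic should be independent of all first stage statistics jointly, a property they call complete independence. They obtained it, and with it weak control of the family wise error rate (FWER), for independent markers under the full null hypothesis. Their limit theorems concern finitely many statistics. Duan et al (2022) proved false discovery rate control for two stages when $p$ grows polynomially in $n$ and the correlations are sparse.

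In all this work, interaction tests do not guide the choice of further tests. In practice they often do. An analyst follows up the partners of a promising marker, and greedy and stochastic algorithms repeat such steps millions of times (see the review by Kooperberg et al (2009)). Is it still enough to correct for the tests that were carried out?

Orthogonality of the statistics does not settle this. There are about $p^2/2$ interaction statistics but only $np$ genotypes, so for $p\gg n$ the statistics are far from jointly independent. General results on adaptive data analysis (Dwork et al (2015), Russo and Zou (2016)) do not settle it either. They add noise to the answers or charge for the information used in the selection, and they do not give the ordinary critical value.

In this paper we answer the question asymptotically. Throughout, $\log p$ is at most a small power of $n$, and the search sees the markers through a fixed list of statistics of finite precision. Logarithmic factors are ignored in the following summary.

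1. Complete independence holds for any number of stages, far into the tails, as long as a pair has not been examined jointly and one of its markers has been examined fewer than $n$ times. This requires the two markers to be nearly independent of the outcome and of distant markers. It does not require the full null hypothesis.
2. For independent markers, a correction for $K+K^2/n^2$ tests is therefore valid after $K$ two-marker tests. For $K\ll n^2$ the ordinary threshold $\alpha/K$ is valid.
3. This is sharp. If $n^2\ll K\le np$, a search that uses only ordinary interaction tests drives the FWER of the threshold $\alpha/K$ to one.
4. For interactions of order $r$ the transition is at $n^{r/(r-1)}$ tests. We prove this under the full null hypothesis, for slightly perturbed score statistics.

A barrier at $n^2$ queries is also known in adaptive data analysis (Hardt and Ullman (2014), Steinke and Ullman (2015)). It concerns answering arbitrary queries to constant accuracy with a protective mechanism. Our results for pairs concern exact significance levels without any protection.

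The main tool comes from communication complexity. Two parties who each hold a vector of length $n$ must exchange of order $n$ bits to learn about a correlation of size $n^{-1/2}$ (Chakrabarti and Regev (2012), Hadar et al (2019), Girish et al (2023)). The event that a search selects one given pair has very small probability, so we need a version of this fact with small relative error. We prove one in Appendix A.

Section 2 describes the procedure and states the results on independence and FWER control. Section 3 verifies the assumptions in regression models. Section 4 shows sharpness, and Section 5 treats higher orders. A discussion follows in Section 6, and the proofs are in the appendices.

## 2 Multi-stage testing procedure

The observations $Z_i=(O_i,x_{i1},\ldots,x_{ip})$, $i=1,\ldots,n$, are independent copies of a vector $Z$ whose law may depend on $n$. Here $O$ contains the outcome and the fixed covariates, and each marker takes finitely many values. All limits are for $n\to\infty$. We fix a sequence $L=L_n$ and define $D$ by

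$$10\log(np)\le L\le n^{1/20},\qquad D=n/L^{14}.$$

One may think of $L$ as a multiple of $\log(np)$. We write $\bar\Phi$ for the standard normal tail function.

To allow for linkage disequilibrium (LD), each marker $k$ has a *window* $N(k)\ni k$ of markers. Let $w$ be the largest number of windows that contain any one marker. For independent markers, $N(k)=\{k\}$ and $w=1$.

We fix a family of *eligible* pairs $\{k,\ell\}$, each with disjoint windows. An eligible pair has a test-statistic $T_{k\ell}$ with p-value $2\bar\Phi(|T_{k\ell}|)$. It is called *null* if its hypothesis of no interaction is true. The FWER is the probability of rejecting at least one null pair.

### 2.1 The stages

A list of at most $e^L$ statistics is fixed in advance. Each is a function of $O_1,\ldots,O_n$ and of the genotypes at a specified set of markers, its *support*. Each takes at most $e^L$ values. The list may contain rounded Wald statistics from any model, variance tests, rank tests or cross-validated prediction errors.

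A *search* knows $O_1,\ldots,O_n$ and an independent random seed. It takes finitely many steps of two kinds, each chosen as an arbitrary function of everything seen so far.

**Look.** The search chooses a statistic from the list and observes its value. The look *touches* the pair $\{k,\ell\}$ if its support meets both $N(k)$ and $N(\ell)$. The *load* of marker $k$ is the number of looks so far whose support meets $N(k)$.

**Register.** The search chooses an eligible pair that has been neither touched nor registered, and assigns it a level $a_{k\ell}$. It may look at this pair afterwards.

At the end, a registered pair is rejected if its p-value is at most its level. All statistics use all $n$ individuals.

### 2.2 Assumptions

We make two assumptions about the null pairs, and none about the other pairs.

**(A1) Linearization.** There are functions $\psi_{k\ell}(Z)$ with mean zero, variance one and $|\psi_{k\ell}|\le L$, such that

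$$\max_{\{k,\ell\}\text{ null}}|T_{k\ell}-U_{k\ell}|=o_P(L^{-1/2}),\qquad U_{k\ell}=n^{-1/2}\sum_{i=1}^n\psi_{k\ell}(Z_i).$$

**(A2) Separation.** Let $A$ and $B$ be the genotypes of an individual in $N(k)$ and $N(\ell)$. There is a possibly unobserved variable $W$, depending on the pair, such that:

- $W$ determines $O$ and all markers outside the two windows;
- $A$ and $B$ are independent given $W$;
- $\mathbb E(\psi_{k\ell}\mid W,A)$ and $\mathbb E(\psi_{k\ell}\mid W,B)$ have $L^2$-norm at most $\varepsilon$, where $\varepsilon=o(1/L)$ does not depend on the pair.

As an example, let the markers be standardized and independent of each other and of $O$. The usual interaction score is $\psi_{k\ell}=y\,x_kx_\ell$, where $y$ is a standardized residual. Then (A2) holds with $\varepsilon=0$, with $W$ consisting of $O$ and the other markers. Section 3 treats LD and non-zero effects.

### 2.3 Complete independence between stages

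**Theorem 1 (Complete independence for any number of stages).** *Assume (A1) and (A2). Consider a null pair $\{k,\ell\}$ and a search that never touches it. Let $E$ be an event determined by what the search has seen. Suppose that on $E$ at least one of $k$ and $\ell$ has final load at most $D+1$. Then*

$$P\big(E\cap\{|U_{k\ell}|>z\}\big)=(1+o(1))\,2\bar\Phi(z)\,P(E)+O(n^2e^{-L}),$$

*uniformly over $0\le z\le\sqrt L$, the pair, the search and the event.*

The total number of looks is unrestricted. The search may even learn every genotype at one of the two markers. Given $W$, it acts as a conversation between two parties, one holding each window. The choices of the looks at the less used window, together with their answers, are the only messages that pass between them.

### 2.4 Multiple testing correction

Call a registration *late* if both markers have load above $D$ at that moment. Let $H$ be the number of markers with final load above $D$.

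**Theorem 2 (Strong FWER control).** *Assume (A1) and (A2). Suppose that the registered levels always sum to at most $\alpha\le1$, and that late registrations have level at most $\bar a$. The numbers $\alpha$ and $\bar a$ are non-random and may depend on $n$. Then, uniformly over searches,*

$$\mathrm{FWER}\le\alpha+\bar a\,\mathbb EH^2+o(1).$$

An existing algorithm need not be changed, because the registrations can be made on its behalf.

**Result 1 (Correction for the tests performed).** *Assume (A1) and (A2). Suppose that a search makes at most $K$ looks at two markers, with $K$ fixed in advance, and no looks at more than two markers. Suppose also that each window receives at most $D/2$ single-marker looks. Reject an eligible pair that was looked at if its p-value is at most*

$$\frac{\alpha}{w^2\,(K+16K^2/D^2)}.$$

*Then $\mathrm{FWER}\le\alpha+o(1)$. In particular, for fixed $\alpha<1$, $w=1$ and $K=o(n^2/L^{28})$, the threshold $\alpha/K$ is valid.*

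The two-stage procedure registers all its $K_1$ pairs at level $\alpha/K_1$ directly after screening. None of these registrations is late if the screen is short, so Theorem 2 applies with $\bar a=0$.

**Result 2 (Two stages).** *Assume (A1) and (A2). Let the first stage select $K_1$ eligible pairs by any rule that uses only single-marker looks, at most $D$ per window. Testing these pairs at level $\alpha/K_1$ gives $\mathrm{FWER}\le\alpha+o(1)$. The number $K_1$ may be random and of any size.*

Further stages can lower the critical value for pairs that marginal screening would miss. With $w=1$, scan one marker against all others, move to its strongest partner, and repeat a fixed number $s$ of times. Then $H\le s$, so as $p\to\infty$ the level $\alpha/(sp)$ is valid. The squared critical value is about $2\log p$, against $4\log p$ for a scan of all pairs.

## 3 Generalized linear models and the Cox model

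Write $O=(Y,u)$, where $u$ contains the intercept and the fixed covariates. For each pair we fit the working model

$$\mathbb E(Y\mid u,x_k,x_\ell)=\mu(\gamma^tu+\beta_1x_k+\beta_2x_\ell+\beta_3x_kx_\ell),$$

where $\mu$ is the inverse canonical link of linear, logistic or Poisson regression. The model may be misspecified. A pair is null if $\beta_3=0$ at the maximizer of the expected log likelihood. The bounds in the following conditions are uniform in $n$.

**(B1) Local LD.** The markers are bounded, with variances bounded away from zero. They are either independent, with $N(k)=\{k\}$, or follow a hidden Markov model with states $h_1,\ldots,h_p$. In the second case there is a $d$ such that the law of every $(h_j,h_{j+d})$ is within $L^{-3}$ in total variation of the product of its marginals. We then take $N(k)=\{j:|j-k|<d\}$, and eligible pairs satisfy $|k-\ell|\ge2d$.

**(B2) Small local effects.** Let $f(o\mid X)$ be the density of $O$ given all markers $X$. For an eligible pair, let $f_{k\ell}(o\mid X)$ be its minimum over the genotypes in the two windows. Then $\mathbb E\int f_{k\ell}(o\mid X)\,do\ge1-L^{-3}$.

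**(B3) Regularity.** The outcome is sub-exponential. The vector $u$ is bounded and of fixed dimension. In the model with $u$ alone, the expected log likelihood has a bounded maximizer $\gamma_0$. The eigenvalues of $\mathbb Euu^t$ and the variance of $Y-\mu(\gamma_0^tu)$ are bounded away from zero.

For a uniformly geometrically mixing chain, (B1) holds with $w=O(\log L)$. For a binary outcome and $u$ independent of the markers, (B2) holds if the two windows can change the log odds by at most $4L^{-3}$. This is far above the detection limit, which is of order at most $\sqrt{L/n}$. Any number of markers may have main effects and interactions.

**Theorem 3 (Regression models).** *Let $L\ge C\log(np)$ for a sufficiently large constant $C$.*

*(i) Under (B1)–(B3), assumptions (A1) and (A2) hold for the Wald statistic for $\beta_3$ with sandwich variance. The error in (A1) is $O_P(L/\sqrt n)$.*

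*(ii) Let the markers be as in (B1), and independent of each other and of $O$. Let $\hat y_1,\ldots,\hat y_n$ be computed from $O_1,\ldots,O_n$. Suppose that $n^{-1}\sum_i(\hat y_i-y(O_i))^2=O_P(L^{-3})$ for a sub-exponential residual $y(O)$ with mean zero and variance bounded away from zero. Then (A1) and (A2) hold for*

$$T_{k\ell}=\sum_i\hat y_i\hat x_{ik}\hat x_{i\ell}\Big/\Big(\sum_i\hat y_i^2\Big)^{1/2},$$

*where $\hat x_{ij}$ are the empirically standardized genotypes.*

Part (ii) applies to the martingale residuals of a Cox model with the fixed covariates only. With bounded covariates and finite follow-up, their mean squared error is $O_P(1/n)$ under the conditions of Andersen and Gill (1982).

## 4 Sharpness of the correction

Take the simplest case of the full null hypothesis, in which the outcomes $y_i$ and genotypes $x_{ij}$ are independent and uniform on $\{-1,1\}$. Put $U_{k\ell}=n^{-1/2}\sum_iy_ix_{ik}x_{i\ell}$. These statistics are pairwise independent, so a correction of order $K$ is already needed for $K$ pairs chosen in advance. The next theorem shows that the second term in Result 1 is needed too.

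**Theorem 4 (Failure beyond $n^2$ tests).** *In this model, let $T_{k\ell}$ be a statistic on the list with support $\{k,\ell\}$. Suppose that $\max_{k<\ell}|T_{k\ell}-U_{k\ell}|\le n^{-2/5}$ with probability tending to one. Let $M=\lceil nL^3\rceil$ and $5M^2\le K\le pM$. There is a search that looks only at statistics $T_{k\ell}$, for at most $K$ distinct pairs, with the following property. If $a(K/M)^2\to\infty$, then its last pair has p-value at most $a$ with probability tending to one.*

By the expansion in Appendix C, the theorem applies to the linear and logistic Wald statistics rounded to multiples of $1/n$ (and truncated at $\pm n$). For $a=\alpha/K$ the FWER tends to one as soon as $K/(n^2L^6)\to\infty$. Thus, for $K\le np$, the worst-case effective number of tests is $K+K^2/n^2$, up to powers of $L$.

## 5 Interactions of higher order

Fix $r\ge3$, and assume $10r^2\log(np)\le L=n^{o(1)}$. Let $y,x_1,\ldots,x_p$ be independent, with mean zero and variance one, and bounded by a constant. For a non-empty set $S$ of at most $r$ markers put

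$$U_S=n^{-1/2}\sum_iy_i\prod_{j\in S}x_{ij}.$$

In this section a search looks at no more than $K$ distinct sets, once each. A look at $S$ returns $U_S+g/L$, where $g$ is a new standard normal variable. The p-value $2\bar\Phi(|U_S|)$ is computed without noise.

**Theorem 5 (Order $r$).**

*(i) Let $D_r=n/L^{14+r}$ and fix $\alpha\in(0,1)$. For every search, testing the visited sets at level $\alpha/\{K+(rK/D_r)^r\}$ gives $\mathrm{FWER}\le\alpha+o(1)$.*

*(ii) Let all variables be uniform on $\{-1,1\}$. Put $m=\lceil(nL^{6+r})^{1/(r-1)}\rceil$ and $M=m^{r-1}$, and suppose that $(r+2)m^r\le K\le pM/2$. There is a search whose last set has p-value at most $a$ with probability tending to one, whenever $a(K/M)^r\to\infty$.*

Hence the threshold $\alpha/K$ is valid up to $n^{r/(r-1)-o(1)}$ tests. When there are enough markers, it can fail at $n^{r/(r-1)+o(1)}$ tests.

## 6 Discussion

Correcting only for the tests performed is usually justified by a property of one particular screening statistic. Under (A1) and (A2) it is valid for every search, however the pairs are chosen, until many markers have each been examined nearly $n$ times. Theorem 4 shows what goes wrong after that. The search can then compute untested statistics from tested ones, so it has in effect performed more tests than it reports.

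The results have limitations. They are asymptotic, the powers of $L$ have not been optimized, and the bounds give no numerical guarantee at present sample sizes. We have not carried out simulations. Pairs in strong mutual LD are not covered, nor are pairs with a large effect inside one of their windows. The hypotheses concern the pairwise working model, which need not reflect a biological interaction.

The search in Theorem 4 runs in polynomial time, whereas the one in Theorem 5(ii) takes exponential time. We do not know whether efficient searches have a higher threshold when $r\ge3$, or whether the noise in Theorem 5(i) can be omitted.

## Appendix

Outline:

- Appendix A: Two lemmas
- Appendix B: Complete independence and FWER control
- Appendix C: Regression models
- Appendix D: A search that defeats the correction
- Appendix E: Interactions of higher order

The letter $c$ denotes positive constants that may change from line to line, and $n$ is sufficiently large. We write KL for relative entropy, $I$ for mutual information and TV for total variation distance. We often use that changing $z=O(\sqrt L)$ by $\delta=o(L^{-1/2})$ changes $\bar\Phi(z)$ by a factor $1+O(|\delta|\sqrt L)$.

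## Appendix A: Two lemmas

For vectors $A=(A_1,\ldots,A_m)$ and $B=(B_1,\ldots,B_m)$, a *rectangle* is an event $\{A\in\mathcal A,\,B\in\mathcal B\}$. The first lemma is a small-probability counterpart of the level-one bound of Girish et al (2023). The information inequality in its proof adapts the approach of Hadar et al (2019).

**Lemma 1.** *Let $A_1,\ldots,A_m,B_1,\ldots,B_m$ be independent and finite-valued. Let $\phi_i=\phi_i(A_i,B_i)$ satisfy $|\phi_i|\le1$ and $\mathbb E(\phi_i\mid A_i)=\mathbb E(\phi_i\mid B_i)=0$. Let $E$ be a disjoint union of at most $e^C$ rectangles with $P(E)\ge e^{-L}$, where $C\ge L\ge1$. Then*

$$\Big|\mathbb E\Big(\sum_i\phi_i\,\Big|\,E\Big)\Big|\le c\,\{L^{1/2}(mC)^{1/4}+L^{2/3}m^{1/3}\}.$$

*Proof.* Put $S=\sum_i\phi_i$ and $v_i=\mathbb E\phi_i^2$. For $\lambda>0$ define $dP_\lambda=e^{\lambda S-\kappa(\lambda)}dP$, where $\kappa$ is the normalizing function. Let $f(\lambda)=\log P_\lambda(E)$ and $Q=P_\lambda(\cdot\mid E)$. Since $f'=\mathbb E_QS-\kappa'$,

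$$\lambda f'(\lambda)-f(\lambda)+f(0)=\mathrm{KL}\big(Q\,\|\,P(\cdot\mid E)\big)-\mathrm{KL}(P_\lambda\|P).\tag{1}$$

We bound the right side from below. Tilting a law by $e^{t\phi}$ with $|\phi|\le1$ moves it by at most $t$ in total variation. Hence

$$\mathrm{KL}(P_\lambda\|P)=\int_0^\lambda t\kappa''(t)\,dt\le\frac{\lambda^2}2\sum_i(v_i+\lambda).\tag{2}$$

*Step 1: reduction to single coordinates.* Let $R$ be the rectangle that contains $(A,B)$, and let $V_i=(R,A_{<i},B_{>i})$. Under $P(\cdot\mid R)$ the vectors $A$ and $B$ are independent. The chain rule therefore gives

$$\mathrm{KL}\big(Q\,\|\,P(\cdot\mid E)\big)\ge I_Q(A;B\mid R)\ge\sum_iI_Q(A_i;B_i\mid V_i).\tag{3}$$

Under $P_\lambda$, given $A_{\le i}$ and $B_{\ge i}$, the vectors $A_{>i}$ and $B_{<i}$ are independent, with laws that do not depend on $(A_i,B_i)$. The conditional probability of a rectangle thus factorizes into a function of $A_i$ and a function of $B_i$. So the law of $(A_i,B_i)$ given $V_i$ under $Q$ has the form

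$$q(a,b)\propto\nu(a)\nu'(b)e^{\lambda\phi_i(a,b)}.$$

*Step 2: one coordinate.* Let $q_A,q_B$ be the marginals of $q$, and let $\Psi=\log\{q/(q_Aq_B)\}$ on their joint support. Then $|\Psi|\le4\lambda$, and $\Psi-\lambda\phi_i$ is a function of $a$ plus a function of $b$. The mutual information of $q$ is

$$\mathbb E_{q_A\otimes q_B}(\Psi e^\Psi-e^\Psi+1)\ge\tfrac12e^{-4\lambda}\,\mathbb E_{q_A\otimes q_B}\Psi^2\ge\tfrac12\lambda^2e^{-4\lambda}\,\tilde v_i.$$

Here $\tilde v_i\le1$ is the squared distance in $L^2(q_A\otimes q_B)$ from $\phi_i$ to the additive functions. For independent $a,a'\sim q_A$ and $b,b'\sim q_B$,

$$\tilde v_i=\tfrac14\mathbb E\{\phi_i(a,b)-\phi_i(a,b')-\phi_i(a',b)+\phi_i(a',b')\}^2.$$

Under the original marginals this expression equals $v_i$. Put $d_i=\mathrm{TV}(q_A,P_{A_i})+\mathrm{TV}(q_B,P_{B_i})$. Then $\tilde v_i\ge v_i-8d_i$, and so

$$I_Q(A_i;B_i\mid V_i)\ge\tfrac12\lambda^2(v_i-8\,\mathbb E_Qd_i-4\lambda).\tag{4}$$

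*Step 3: the marginals move little.* By Cauchy–Schwarz,

$$P(E)^2\le P_\lambda(E)e^{\kappa(\lambda)+\kappa(-\lambda)}\le P_\lambda(E)e^{\lambda^2m}.$$

The entropy of $R$ is at most $C$. By the chain rule,

$$\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q_{A_i\mid R,A_{<i},B}\,\|\,P_{\lambda,A_i\mid B_i}\big)\le\mathbb E_Q\log\frac1{P_\lambda(R)}\le C+2L+\lambda^2m.$$

The law $q_A$ is an average of the laws $Q_{A_i\mid R,A_{<i},B}$, and $P_{\lambda,A_i\mid B_i}$ is within $\lambda$ of $P_{A_i}$. Apply Pinsker's inequality and Cauchy–Schwarz, and argue symmetrically for $B$. This gives

$$\sum_i\mathbb E_Qd_i\le c(\sqrt{mC}+\lambda m).\tag{5}$$

*Step 4: integration.* Let $g(\lambda)=\{f(\lambda)-f(0)\}/\lambda$. By (1)–(5), $g'(\lambda)\ge-c(\sqrt{mC}+\lambda m)$. Moreover $g(0+)=\mathbb E(S\mid E)$, and $g(\Lambda)\le L/\Lambda$ because $f\le0$. Hence, for every $\Lambda>0$,

$$\mathbb E(S\mid E)\le L/\Lambda+c\Lambda\sqrt{mC}+c\Lambda^2m.$$

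Take $\Lambda=\min\{L^{1/2}(mC)^{-1/4},(L/m)^{1/3}\}$, and repeat the argument for $-S$. ∎

The second lemma turns bounds on conditional means into a tail approximation. It uses Lindeberg's method, with the individuals revealed in random order.

**Lemma 2.** *Let $\phi_1,\ldots,\phi_n$ be i.i.d. with mean zero, variance one and $|\phi_i|\le5L$. Let $E$ be an event, and let $\pi$ be a uniform permutation independent of $(E,\phi_1,\ldots,\phi_n)$. Suppose that for every $t$ and every function $G$ of $\phi_{\pi(1)},\ldots,\phi_{\pi(t-1)}$ with $|G|\le1$,*

$$\Big|\mathbb E\Big(1_EG\sum_{s\ge t}\phi_{\pi(s)}\Big)\Big|\le b_{n-t+1}\,\mathbb E(1_E|G|)+cnLe^{-L},\tag{6}$$

*where $b_m\ge0$ and $\sum_{m\le n}b_m/m\le c\sqrt n\,L^{-5/3}$. Then, uniformly for $|z|\le2\sqrt L$,*

$$P\Big(E\cap\Big\{n^{-1/2}\sum_i\phi_i>z\Big\}\Big)=\big(1+O(L^{-1/12})\big)\bar\Phi(z)P(E)+O(n^2e^{-L}).$$

*Proof.* Put $\xi_t=\phi_{\pi(t)}/\sqrt n$, $S_t=\sum_{s\le t}\xi_s$ and $V_t=\sum_{s\le t}\xi_s^2$. Let $\tau=L^{-13/12}$ and $\Gamma=\sqrt L/\tau=L^{19/12}$. By Hoeffding's inequality, the event $\mathcal G=\{|V_n-1|\le\tau^2/2\}$ has probability at least $1-e^{-L}$. Define

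$$F(v,s)=\bar\Phi\Big(\frac{z-s}{\sqrt{1+\tau^2-\min(v,1+\tau^2/2)}}\Big)+e^{-L}.$$

For $v<1+\tau^2/2$ we have $\partial_vF=-\tfrac12\partial_s^2F$. For $1\le j\le6$,

$$|\bar\Phi^{(j)}(x)|\le cL^{j/2}\{\bar\Phi(x)+e^{-L}\}.$$

This follows from Mills' ratio if $|x|\le2\sqrt L$, and from Gaussian decay otherwise. Thus $|\partial_s^jF|\le c\Gamma^jF$.

Write $F_t=F(V_t,S_t)$, and expand $\vartheta\mapsto F(V_{t-1}+\vartheta^2\xi_t^2,\,S_{t-1}+\vartheta\xi_t)$ on $[0,1]$. On $\mathcal G$ its second derivative at zero vanishes. Since $\Gamma|\xi_t|\le1$, the function changes by at most a constant factor on this interval. Hence, on $\mathcal G$,

$$|F_t-F_{t-1}-\xi_t\,\partial_sF_{t-1}|\le c(\Gamma L/\sqrt n)^3F_{t-1}.$$

Outside $\mathcal G$ the left side is bounded by a constant.

In $\mathbb E(1_E\xi_t\partial_sF_{t-1})$ we may replace $\xi_t$ by the average of $\xi_t,\ldots,\xi_n$, by the symmetry of $\pi$. Put $a_t=\mathbb E(1_EF_t)$ and $m=n-t+1$. Then (6) yields

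$$|a_t-a_{t-1}|\le c\Big(\frac{\Gamma b_m}{m\sqrt n}+\frac{\Gamma^3L^3}{n^{3/2}}\Big)a_{t-1}+cne^{-L}.$$

The coefficients of $a_{t-1}$ sum to $O(L^{-1/12})$. So $a_n=(1+O(L^{-1/12}))a_0+O(n^2e^{-L})$, where $a_0=P(E)\{\bar\Phi(z/\sqrt{1+\tau^2})+e^{-L}\}$. Finally, on $\mathcal G$,

$$1\{S_n>z+2\tau\sqrt L\}\le F_n\le1\{S_n>z-2\tau\sqrt L\}+2e^{-L}.$$

Apply these relations with $z\pm2\tau\sqrt L$ in place of $z$, and use $\tau L=L^{-1/12}$. ∎

## Appendix B: Complete independence and FWER control

**Proof of Theorem 1.** Extend the probability space so that the pairs $(Z_i,W_i)$ are i.i.d. Write $\psi=\psi_{k\ell}$ and

$$\psi^\circ=\psi-\mathbb E(\psi\mid W,A)-\mathbb E(\psi\mid W,B)+\mathbb E(\psi\mid W).$$

By conditional independence, $\psi^\circ$ has mean zero given $(W,A)$ and given $(W,B)$. The difference $\psi-\psi^\circ$ has mean zero and $L^2$-norm at most $3\varepsilon$, and is bounded by $3L$. By Bernstein's inequality, it contributes at most $c(\varepsilon\sqrt L+L^2/\sqrt n)=o(L^{-1/2})$ to $U_{k\ell}$, except with probability $2e^{-L}$. Also $\|\psi^\circ\|_2=1+o(1/L)$. It therefore suffices to verify (6) for $\phi=\psi^\circ/\|\psi^\circ\|_2$, and to apply Lemma 2 to $\phi$ and $-\phi$.

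Fix the seed and $W_1,\ldots,W_n$. Only $A=(A_i)$ and $B=(B_i)$ remain random. No look touches the pair. So a look that meets $N(k)$ depends only on $A$, and any other look depends only on $B$.

Let $E_k$ be the part of $E$ on which $k$ has final load at most $D+1$. Record in order the looks that meet $N(k)$ and their answers. On $E_k$ there are at most $e^{2L(D+2)}$ possible records. The event that $E_k$ occurs with a given record is the intersection of two conditions:

- $A$ produces the recorded answers to the recorded looks;
- when it is fed the recorded answers, the search makes exactly the recorded looks at $N(k)$ and ends in $E_k$.

The second condition involves only $B$, so this event is a rectangle. The same argument with $\ell$ applies to $E\setminus E_k$. Thus $E$ is a disjoint union of at most $e^C$ rectangles, with $C=2L(D+3)\le cnL^{-13}$.

This remains true after also fixing $\pi$ and the data of individuals $\pi(1),\ldots,\pi(t-1)$. If the conditional probability of $E$ is at least $e^{-L}$, apply Lemma 1 to the $m=n-t+1$ remaining variables $\phi_i/(5L)$. Otherwise bound their sum trivially. This gives (6) with

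$$b_m=cL\{L^{1/2}(mC)^{1/4}+L^{2/3}m^{1/3}\}.$$

Since $n\ge L^{20}$,

$$\sum_{m\le n}b_m/m\le c\sqrt n\,(L^{-7/4}+L^{5/3}n^{-1/6})\le c\sqrt n\,L^{-5/3}.\qquad∎$$

**Proof of Theorem 2.** By (A1) there is $\eta=o(L^{-1/2})$ such that, with probability tending to one, $|T_{k\ell}-U_{k\ell}|<\eta$ for all null pairs. Define $z(a)$ by $2\bar\Phi(z(a))=a$. For $(np)^{-3}\le a\le1$ we have $z(a)\le\sqrt L$. For events as in Theorem 1 it follows that

$$P\big(E\cap\{|U_{k\ell}|>z(a)-\eta\}\big)\le(1+o(1))\,aP(E)+O(n^2e^{-L}).\tag{7}$$

Round all levels up to the grid $\min\{1,(np)^{-3}(1+1/L)^j\}$, $j\ge0$. This grid has $O(L^2)$ points, and the rounded levels sum to at most $\alpha+o(1)$.

*Registrations that are not late.* For a null pair, stop the search when the pair is registered or is about to be touched. Let $E$ be the event that it is registered, not late, with rounded level $a$. Theorem 1 applies to the stopped search and this event. Summing (7) over pairs and grid points gives at most $\alpha+o(1)$, because $p^2L^2n^2e^{-L}\to0$.

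*Late registrations.* Stop instead when both loads first exceed $D$, or when the pair is about to be touched. Let $E_{k\ell}$ be the event that the search stops for the first reason. On this event one load is at most $D+1$, so (7) applies with $a=\max\{\bar a,(np)^{-3}\}$; we may assume $\bar a\le1$. A late registration of the pair implies $E_{k\ell}$, and at most $H^2/2$ of these events occur. Their total contribution is at most $\bar a\,\mathbb EH^2+o(1)$. ∎

**Proof of Result 1.** Let $a$ be the stated threshold. Before each look, register at level $a$ all eligible pairs that it would touch for the first time. There are at most $w^2$ of these for a two-marker look and none for a single-marker look. So the levels sum to at most $aw^2K$.

A marker with load above $D$ owes more than $D/2$ of it to two-marker looks. Each such look raises at most $2w$ loads, so $H\le4wK/D$. Theorem 2 gives $\mathrm{FWER}\le aw^2(K+16K^2/D^2)+o(1)$. ∎

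## Appendix C: Regression models

**Proof of Theorem 3.** Neither statistic changes if the markers are standardized, so assume that they are. Put $\delta=L^{-3}$.

*(i) Construction of $W$.* Let $\Xi$ consist of the markers and hidden states outside the two windows. By the Markov property, $A$ and $B$ are independent given $\Xi$. The law of $x_k$ given $\Xi$ depends only on $(h_{k-d},h_{k+d})$, where indices outside $1,\ldots,p$ are omitted. The law of $(h_{k-d},h_k,h_{k+d})$ is within $2\delta$ of the product of its marginals. Hence

$$\mathbb E\,\mathrm{TV}(P_{x_k\mid\Xi},P_{x_k})\le4\delta,$$

and likewise for $\ell$. For independent markers these facts are immediate.

Given all variables, draw a coin that equals $0$ with probability $f_{k\ell}(O\mid X)/f(O\mid X)$, and $1$ otherwise. By (B2) it equals $1$ with probability at most $\delta$. Let $W$ consist of $\Xi$, $O$ and the coin, together with $(A,B)$ if the coin equals $1$.

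The function $f_{k\ell}$ does not depend on $(A,B)$. So if the coin equals $0$, the law of $(A,B)$ given $W$ is its law given $\Xi$. If the coin equals $1$, that law is degenerate. In both cases $A$ and $B$ are conditionally independent, and

$$\mathbb E\,\mathrm{TV}(P_{x_k,x_\ell\mid W},P_{x_k}\otimes P_{x_\ell})\le9\delta.\tag{8}$$

*The influence function.* By (8), the law of $(O,x_k,x_\ell)$ is within $9\delta$ of the product $P^*$ of its three marginals. Under $P^*$ the expected log likelihood is maximized at $\theta^*=(\gamma_0,0,0,0)$. The information matrix there is block diagonal, with eigenvalues bounded away from zero. The standardized influence function for $\beta_3$ is $\psi^*=yx_kx_\ell$, where $y$ is the standardized version of $Y-\mu(\gamma_0^tu)$.

By Cauchy–Schwarz, the expected score, its covariance and the information at $\theta^*$ change by $O(\sqrt\delta)$ when $P^*$ is replaced by the true law. The log likelihood is concave, and its Hessian is locally Lipschitz and free of $Y$. So the true maximizer is $\theta_{k\ell}=\theta^*+O(\sqrt\delta)$. The true standardized influence function $\tilde\psi$ thus satisfies $|\tilde\psi-\psi^*|\le c\sqrt\delta(1+|Y|)$.

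Define $\psi_{k\ell}$ by multiplying $\tilde\psi$ by $1\{|Y|\le c'L\}$, for a small constant $c'$, and standardizing again. Then $|\psi_{k\ell}|\le L$. For $C$ large, $\|\psi_{k\ell}-\tilde\psi\|_2=O(n^{-2})$, and with probability tending to one no observation is truncated.

Now $\mathbb E(\psi^*\mid W,A)=yx_k\mathbb E(x_\ell\mid W)$. The last factor is bounded and has mean absolute value $O(\delta)$ by (8). Hölder's inequality bounds the $L^2$-norm of the product by $c\delta^{2/5}=o(1/L)$. The same holds with $B$, and $\|\psi_{k\ell}-\psi^*\|_2=o(1/L)$. This proves (A2).

*Linearization.* Apply Bernstein's inequality, after the same truncation, and a union bound over the pairs. With probability tending to one, the empirical score, its second moment and the information at $\theta_{k\ell}$ are all within $O(\sqrt{L/n})$ of their expectations. By concavity, $\hat\theta_{k\ell}-\theta_{k\ell}=O(\sqrt{L/n})$. A Taylor expansion of the score equation then has remainder $O(L/n)$, and the sandwich variance has relative error $O(\sqrt{L/n})$. For null pairs this gives $T_{k\ell}-U_{k\ell}=O(L/\sqrt n)$, uniformly.

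*(ii)* Take $\psi_{k\ell}=\tilde y\,x_kx_\ell$, where $\tilde y$ is $y(O)$ truncated and standardized as above. Then (A2) holds with $\varepsilon=0$. Condition on $O_1,\ldots,O_n$ and use Hoeffding's inequality with a union bound. Replacing the empirically standardized genotypes by $x_{ij}$ changes the statistics by $O_P(L/\sqrt n)$. Replacing $\hat y_i$ by $y(O_i)$, and the denominator by its population value, changes them by $O_P(L^{-3/2}\sqrt L)$. This proves (A1). ∎

## Appendix D: A search that defeats the correction

**Proof of Theorem 4.** Let $q=\lfloor K/(5M)\rfloor\ge M$. Choose disjoint sets of markers: two sets of $M$ *anchors* and two sets of $q$ *targets*. This is possible because $4q\le p$.

The search looks at all pairs between the two anchor sets, which gives an $M\times M$ matrix $\mathsf T$. For each target $k$ in the first set it obtains the vector $t_k$ of statistics against the first anchor set. For each target $\ell$ in the second set it obtains $t_\ell$ against the second anchor set. This takes $M^2+2qM<K$ looks. In the manner of a Nyström approximation, it predicts

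$$\hat U_{k\ell}=nM^{-2}\,t_k^t\,\mathsf T\,t_\ell.$$

Its last look is at the target pair with the largest $|\hat U_{k\ell}|$.

We claim that $\max|\hat U_{k\ell}-U_{k\ell}|\le c/L$ with probability tending to one. Let $F,G$ be the $n\times M$ genotype matrices of the anchor sets. Let $X_k$ be the genotype column of marker $k$, and put $\mathsf Y=\mathrm{diag}(y_i)$ and $\eta=n^{-2/5}$. Write

$$t_k=n^{-1/2}F^t\mathsf YX_k+\epsilon_k,\qquad t_\ell=n^{-1/2}G^t\mathsf YX_\ell+\epsilon_\ell,\qquad\mathsf T=n^{-1/2}F^t\mathsf YG+\mathcal E.$$

Replace by zero any error entry that exceeds $\eta$ in absolute value. With probability tending to one this changes nothing.

Condition on the outcomes and the anchors. Then $\epsilon_k$ depends only on $X_k$, and $\epsilon_\ell$ only on $X_\ell$. With probability tending to one, $FF^t/M$ and $GG^t/M$ are within $c\sqrt{n/M}\le cL^{-3/2}$ of the identity in operator norm (Vershynin (2018), Theorem 4.6.1). In that case $\|F\|,\|G\|\le2\sqrt M$ and $\|\mathsf T\|\le5\eta M$. Expand $\hat U_{k\ell}$. Each of the following bounds fails with probability at most $ce^{-L}$.

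- The term without errors is $n^{-1/2}X_k^t(\mathsf Y+\Delta)X_\ell$, with $\|\Delta\|\le cL^{-3/2}$. By Hoeffding's inequality given $X_\ell$, it is within $c/L$ of $U_{k\ell}$.
- The term with $\mathcal E$ alone is a bilinear form in $X_k,X_\ell$ whose matrix has Frobenius norm at most $4\eta$. By the Hanson–Wright inequality it is $O(\eta L)$.
- The term with $\epsilon_k$ and $\mathsf T$ but without $\epsilon_\ell$ is linear in $X_\ell$. Its coefficient vector is independent of $X_\ell$ and has norm at most $10\eta^2\sqrt n$. So it is $O(\eta^2\sqrt{nL})$, and so is the symmetric term.
- The term with both $\epsilon_k$ and $\epsilon_\ell$ is at most $5\eta^3n$.

A union bound proves the claim.

We may assume $a\le1$. The $q^2$ target statistics $U_{k\ell}$ are pairwise independent normalized sums of random signs, and $aq^2\to\infty$ implies $z(a)\le\sqrt L$. By Cramér's moderate deviation theorem, each exceeds $z(a)+3c/L$ in absolute value with probability $(1+o(1))a$. By Chebyshev's inequality at least one does so, with probability tending to one. The selected pair then has $|T_{k\ell}|\ge z(a)$. ∎

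## Appendix E: Interactions of higher order

Constants may now depend on $r$ and on the bound on the variables.

**Proof of Theorem 5(i).** The load of a marker is the number of visited sets that contain it. *Charge* a set $S$ when the search is about to look at it or when all its markers have load above $D_r$, whichever comes first. At most $K+(rK/D_r)^r$ sets are charged.

When $S$ is charged, some $v\in S$ has load at most $D_r+1$. Split the charging event according to the smallest such $v$. Each part $E$ is determined by a stopped search that never looks at $S$ and makes at most $D_r+1$ looks containing $v$. We verify (6) for this $E$ and $\phi_i=y_i\prod_{j\in S}x_{ij}$. Since we may assume $K\le p^r$, the critical value is at most $\sqrt L$. Lemma 2, summed over $S$ and $v$, then proves the assertion.

*A change of measure.* Fix $\pi$ and the set $J$ of individuals in the sum in (6). Let $x'_{iv}$ be independent copies of $x_{iv}$, and let $\phi_i'$ be $\phi_i$ with $x_{iv}$ replaced by $x'_{iv}$. For $S'\ni v$ put

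$$h_{S'}(i)=c_0^{-1}y_i(x'_{iv}-x_{iv})\prod_{j\in S'\setminus\{v\}}x_{ij},\qquad\kappa=c_0L/\sqrt n,$$

where the constant $c_0$ makes $|h_{S'}|\le1$. Let $S_1,S_2,\ldots$ be the looks containing $v$, and let $g_1,g_2,\ldots$ be their noise variables. Replacing $x_{iv}$ by $x'_{iv}$ changes the law of the answers by a likelihood ratio $R_i$, which is the final value of

$$R_{i,t}=\prod_{s\le t}\exp\{\kappa h_{S_s}(i)g_s-\kappa^2h_{S_s}(i)^2/2\}.$$

For $i\in J$, exchanging $x_{iv}$ and $x'_{iv}$ gives $\mathbb E(1_EG\phi_i)=\mathbb E(1_EG\phi_i'R_i)$. Also $\mathbb E(1_EG\phi_i')=0$. With $N_t(f)=\sum_{i\in J}f(i)(R_{i,t}-1)$, it remains to bound the final value of $N_t(\phi')$.

*A recursion.* Let $\mathcal F_q$ be the class of products of $\phi'$ with $q$ functions $h_{S'}$, for $0\le q\le q_0=\lceil\log_2n\rceil$. These classes have at most $e^{L^2}$ members in total. Except with probability $e^{-4L}$, the following hold: all $R_{i,t}\le2$; all $|g_t|\le2L$; and $|\sum_{i\in J}f(i)|\le cL\sqrt n$ for every member $f$ with mean zero.

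For $f\in\mathcal F_q$,

$$N_t(f)-N_{t-1}(f)=\kappa g_t\Big\{N_{t-1}(fh_{S_t})+\sum_{i\in J}(fh_{S_t})(i)\Big\}+\zeta_t.$$

Given the data, both terms are martingale differences. If all $R_{i,t-1}\le2$ and $|g_t|\le2L$, then $|\zeta_t|\le cn\kappa^2L^2\le cL^4$. Truncation at $|g_t|=2L$ changes the conditional mean of $\zeta_t$ by $O(ne^{-L^2})$.

The function $fh_{S'}$ has mean zero unless every marker of $S'$ occurs in $f$. The looks are distinct, so at most $\nu_q\le cL^r$ of them give a non-zero mean. For those we bound the sum over $J$ by $cn$. For $f=\phi'$ we have $\nu_0=0$: since $S_t\ne S$, some marker other than $v$ occurs in exactly one of the two sets.

We construct deterministic bounds $B_q\ge\max_{t,\,f\in\mathcal F_q}|N_t(f)|$ by downward induction from $B_{q_0}=cn$. Stop each martingale when a bound already in use fails. Apply the Gaussian martingale inequality to the first term and Azuma's inequality to the second, each with failure probability $e^{-2L^2}$. This shows that we may take

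$$B_q=cL^2\sqrt{D_r/n}\;B_{q+1}+cL^5\sqrt{D_r}+cL^2\sqrt{n\nu_q}.$$

The coefficient of $B_{q+1}$ is at most $1/2$. Hence $B_1\le c\sqrt n\,L^{2+r/2}$ and

$$B_0\le c\sqrt{D_r}\,L^{4+r/2}=c\sqrt n\,L^{-3}.$$

The total failure probability is at most $e^{-3L}$. Since $\mathbb ER_i^2\le e^{\kappa^2(D_r+1)}\le2$, the failure event contributes at most $cne^{-L}$ to (6), by Cauchy–Schwarz. So (6) holds with $b_m=B_0$, and $\sum_mb_m/m\le c\sqrt n\,L^{-2}$. ∎

**Proof of Theorem 5(ii).** Put $q=\lfloor K/((r+2)M)\rfloor\ge m$. Choose $r$ groups of $m$ anchors and $r$ groups of $q$ targets, all disjoint. The search looks at all sets with one anchor from each group. For each $s$ it also looks at all sets in which the anchor from group $s$ is replaced by a target from group $s$. This takes $m^r+rqM<K$ looks. All statements below hold with probability tending to one.

*Step 1: recovering the individuals.* We use the fact that near-maximizers of a random low-rank tensor lie near its components; compare Ge and Ma (2015). Let $u_i^s\in\{-1,1\}^m$ be the genotypes of individual $i$ in anchor group $s$. For sign vectors $v=(v^1,\ldots,v^r)$ put $\rho_i^s=\langle v^s,u_i^s\rangle/m$. Contracting the anchor answers with $\sqrt n\,m^{-r}v^1\otimes\cdots\otimes v^r$ gives

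$$F(v)=\sum_iy_i\prod_s\rho_i^s+\text{noise}.$$

Let $\eta=L^{-3}$. The noise is at most $\eta$ for all $2^{rm}$ choices of $v$. Also $|\langle u_i^s,u_{i'}^s\rangle|/m\le\sqrt{L/m}$ for all $s$ and $i\ne i'$. Call $v$ a *candidate* if $F(v)\ge1-2\eta$. By Hoeffding's inequality, every $(y_iu_i^1,u_i^2,\ldots,u_i^r)$ is a candidate.

For the converse, let $J(v)=\{i:\max_s|\rho_i^s|>\eta\}$. For fixed $v$, the variables $\zeta_i=y_i\prod_s\rho_i^s\,1\{i\notin J(v)\}$ are i.i.d. and symmetric. As $r\ge3$,

$$\mathbb E|\zeta_i|^j\le\eta^{j-2}m^{-(r-2)}\,\mathbb E|\rho_i^1\rho_i^2|^j\le j!\,c^jm^{-r}(\eta/m)^{j-2},\qquad j\ge2.$$

Bernstein's inequality and a union bound give $|\sum_i\zeta_i|\le c(\sqrt{n/M}+\eta)\le c\eta$ for all $v$.

By Gershgorin's theorem, $\sum_{i\in J}(\rho_i^s)^2\le1+\eta$ for every set $J$ of size at most $3r/\eta^2$. It follows that $|J(v)|\le2r/\eta^2$. Put $p_i=\prod_s|\rho_i^s|$. For a candidate, the bound on $\sum_i\zeta_i$ and the arithmetic–geometric mean inequality give

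$$\sum_{i\in J(v)}p_i\ge1-c\eta,\qquad\sum_{i\in J(v)}p_i^{2/r}\le1+\eta.$$

Since $r>2$, one individual $i$ has $p_i\ge1-c\eta$, and the other members of $J(v)$ contribute at most $c\eta$. In particular $y_i\prod_s\rho_i^s>0$.

Two candidates belong to the same individual exactly when their first components have absolute inner product above $m/2$. The search can therefore choose one candidate for each individual.

*Step 2: reading the targets.* Fix a group $s$ and the candidate $v$ of individual $i$. Define unit vectors

$$a_{i'}=M^{-1/2}\bigotimes_{s'\ne s}u_{i'}^{s'},\qquad\tilde v=M^{-1/2}\bigotimes_{s'\ne s}v^{s'}.$$

The vectors $a_{i'}$ are independent, and $\mathbb Ea_{i'}a_{i'}^t$ is the identity divided by $M$. By the matrix Chernoff inequality (Tropp (2012)), $\|\sum_{i'}a_{i'}a_{i'}^t\|\le cL$. As $\tilde v$ is within $c\sqrt\eta$ of $a_i$ or $-a_i$,

$$\sum_{i'\ne i}\langle a_{i'},\tilde v\rangle^2\le cL\eta+2n(L/m)^{r-1}\le cL^{-2}.$$

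For a target $j$ in group $s$, contract its answers with $\sqrt{n/M}\,\tilde v$. The result is $\sum_{i'}y_{i'}x_{i'j}\langle a_{i'},\tilde v\rangle$ plus noise. The genotypes at $j$ and this noise are independent of the candidates. By Hoeffding's inequality, the terms with $i'\ne i$ and the noise sum to $o(1)$, uniformly in $i$ and $j$.

The sign of the contraction is therefore $x_{ij}\,\mathrm{sign}(\rho_i^s)$. For one target $j_s$ from each group, the product of these signs is $y_i\prod_sx_{ij_s}$. So the search knows $U_S$ exactly for all $q^r$ such sets, and it looks last at the one with the largest $|U_S|$. These statistics are pairwise independent and $aq^r\to\infty$. The last paragraph of Appendix D completes the proof. ∎
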